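\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\azero}{\boldsymbol{\alpha}_0}
\newcommand{\ainf}{\boldsymbol{\alpha}_\infty}
\newcommand{\A}{\mat{A}}
\newcommand{\C}{\mat{C}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mS}{\mat{S}}
\newcommand{\mD}{\mat{D}}
\newcommand{\mE}{\mat{E}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
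\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\epsopt}{\varepsilon^{\mathsf{opt}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Quasi-Polynomial Upper and Lower Bounds for Approximate Minimization of
Weighted Automata in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a function on strings whose Hankel matrix is close to rank $k$
must be close to a weighted finite automaton (WFA) with $k$ states. In $\ell^2$
this holds with no loss, by truncating the singular value automaton. For
probability distributions the relevant norm is $\ell^1$, that is, total
variation. We show that in $\ell^1$, and in every $\ell^p$ with $p\neq2$, the
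worst-case loss on strings of length $T$ is a factor $k^{\Theta(\log T)}$, for
large $k$ and $(\log k)^3\le T\le k^c$. Here $c>0$ depends only on $p$, and
distances between matrices are entrywise.

The main result is the lower bound. In this range there is a probabilistic
automaton over two letters whose Hankel matrix is within $k^{-c\log T}$ of rank
$k$, while every WFA with at most $k^{1+c}$ states is at $\ell^1$ distance at
least $0.9$ from it. Thus no bound polynomial in $k$ and $T$ turns low-rank
approximations of the Hankel matrix into automata of the same size. The upper
bound holds for all $k$ and $T$. For $p=1$ we attain it with a randomized
algorithm that works directly on a given WFA, uses polynomially many arithmetic
operations, and needs no conditioning assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate minimization asks for an automaton of prescribed size that behaves
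almost like a given one. For weighted automata, exact minimization is governed
by the Hankel matrix, whose rank is the least possible number of states. Balle,
Panangaden and Precup~\cite{bpp15} set out to make this correspondence robust.
They introduced the singular value automaton (SVA) and bounded the error of its
truncation by the discarded Hankel singular values. The final form of their
bound~\cite{bpp19} is
\begin{equation}\label{eq:sva}
\norm{f-\hat f}_2^2\le\sum_{i>k}\mathfrak{s}_i^2 \enspace,
\end{equation}
where $\hat f$ is realized with $k$ states. The right-hand side is the squared
Frobenius distance from the Hankel matrix $\mH_f$ to the matrices of rank at
most $k$, Hankel or not. So in $\ell^2$ a good approximation of the matrix always
yields an equally good automaton.

The motivation in~\cite{bpp15} is the spectral learning of probabilistic
models~\cite{hkz} when the learner is given too few states. For such models
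the $\ell^2$ error says little. Two distributions spread over exponentially many
strings are exponentially close in $\ell^2$ even when their supports are
disjoint. The useful distance is total variation, which is half the $\ell^1$
distance. This leads to the question studied here: \emph{does \eqref{eq:sva}
have an analogue in $\ell^1$, perhaps with a loss polynomial in the number of
states and the length of the strings?}

We show that it does not, and we determine the loss. Our contributions are the
following.
\begin{itemize}
\item A lower bound (Theorem~\ref{thm:lower}). For each $p\ne2$, large $k$ and
$(\log k)^3\le T\le k^c$, there is a function on $\{0,1\}^T$ of unit $\ell^p$
norm whose Hankel matrix is within $k^{-c\log T}$ of rank $k$, and which is at
distance at least $0.9$ from every WFA with $k^{1+c}$ states. The zero automaton
is at distance $1$. For $p=1$ the function is computed by a probabilistic
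automaton with at most $k^2$ states.
\item A matching upper bound (Theorem~\ref{thm:upper}). If $f$ is supported on
strings of length $T$ and $\mH_f$ is within $\varepsilon$ of rank $k$, then some
WFA with $k$ states is within $(k+1)^{O(\log(T+1))}\varepsilon$ of $f$. For
$p=1$ we compute it from any WFA for $f$ with polynomially many arithmetic
operations. Strings of unbounded length are covered at the cost of more states
and a tail term (Corollary~\ref{cor:general}).
\end{itemize}
In particular, $p=2$ is the only exponent for which the loss is polynomial.

Earlier $\ell^1$ results on approximate minimization concern restricted classes
of hidden Markov models~\cite{kulesza} or the removal of small transitions during
exact minimization~\cite{kw}. Another line of work measures the error in the
operator norm of the Hankel matrix. It gives optimal approximations over one
letter~\cite{blppr}, and a framework for larger alphabets~\cite{lpr}.

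The work closest to ours comes from tensor networks, where a WFA on strings of
fixed length is called a tensor train. The $\ell^2$ theory there is due to
Oseledets~\cite{oseledets}. Savostyanov~\cite{savostyanov} obtained, in the
maximum norm, a loss whose exponent is logarithmic in the length and whose base
involves a condition number. Guth Jarkovsk\'y, Moln\'ar, Schuch and
Cirac~\cite{gmsc} obtained a loss $k^{O(\log T)}$ in the trace norm by merging
approximations along a binary tree. The tree argument in our upper bound is taken
from these papers, and the existence of an $\ell^1$ approximation with this loss
is essentially in~\cite{gmsc}. What we add on that side is the efficient
algorithm and the control of the total number of states. Our main point is that
the quasi-polynomial loss, which looks like an artifact of the tree, is
necessary. We know of no earlier superpolynomial lower bound.

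The logarithm in the lower bound has a source in proof complexity. A bit string
that begins with $1$ and ends with $0$ contains $10$ somewhere. Buss and
Pitassi~\cite{bp} showed that algebraic (Nullstellensatz) proofs of this
induction principle need logarithmic degree. We encode the two bit values by
functions that are almost equal in norm but have disjoint Fourier spectra, which
is possible exactly when $p\neq2$. We then make the pattern $10$ expensive in
rank. An automaton must pay for this pattern at some position. Yet at each single
position its contribution cancels to order $\log T$.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:upper} gives the
algorithm and the upper bound. Section~\ref{sec:lower} states the lower bound and
proves the cancellation behind it; the rest of the proof is in
Appendix~\ref{sec:proof}. Section~\ref{sec:discuss} discusses the scope of the
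results, and Section~\ref{sec:conclusion} lists open problems.

\section{Background}\label{sec:background}

\subsection{Notation for Matrices and Functions}

Logarithms are in base $2$, and $[d]=\{1,\dots,d\}$. For $1\le p\le\infty$ the
conjugate exponent is $p'$. Throughout, $\norm{\mM}_p$ is the \emph{entrywise}
$\ell^p$ norm of the matrix $\mM$, and ``within $\varepsilon$'' refers to this
norm. H\"older's inequality gives $\norm{\mM\psi}_p\le\norm{\mM}_p\norm{\psi}_{p'}$.
We say that $\phi$ \emph{norms} $v$ if $\norm{\phi}_{p'}=1$ and
$\phi^\top v=\norm{v}_p$. For $p=1$ one can take the vector of signs of $v$.

For a function on a finite set, $\E$ and $\norm{\cdot}_{L^p}$ refer to the
uniform probability measure. The characters of $\F_2^j$ are
$e_\chi(z)=(-1)^{\chi\cdot z}$. The Fourier coefficients of $\phi$ are
$\hat\phi(\chi)=\E[\phi e_\chi]$, and its \emph{spectrum} is the support of
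$\hat\phi$. We shall use Bonami's inequality~\cite[Theorem 9.21]{odonnell}: a
polynomial $Z$ of degree at most $N$ in independent uniform signs satisfies
$\norm{Z}_{L^q}\le(q-1)^{N/2}\norm{Z}_{L^2}$ for $q\ge2$.

\subsection{Weighted Automata and Hankel Matrices}

A WFA with $n$ states over a finite alphabet $\Sigma$ is a tuple
$A=\langle\azero,\ainf,\{\A_\sigma\}\rangle$ with $\azero,\ainf\in\R^n$ and
$\A_\sigma\in\R^{n\times n}$. It realizes $f_A(x)=\azero^\top\A_x\ainf$, where
$\A_x=\A_{x_1}\cdots\A_{x_t}$. It is \emph{probabilistic} if its weights are
non-negative, the initial weights sum to one, and at each state the outgoing and
final weights sum to one. The Hankel matrix of $f:\sstar\to\R$ is
$\mH_f(u,v)=f(uv)$. Its rank is the least number of states of a WFA realizing
$f$~\cite{br}. We compare the two quantities
\[
\delta_{k,p}(f)=\inf_{\rank(\mX)\le k}\norm{\mH_f-\mX}_p \enspace,\qquad
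\epsopt_{k,p}(f)=\inf_{\rank(\mH_g)\le k}\norm{f-g}_p \enspace.
\]
The matrix $\mX$ need not be Hankel. Bound \eqref{eq:sva} says that
$\epsopt_{k,2}(f)\le\delta_{k,2}(f)$.

For a function $f$ on $\Sigma^T$ and a \emph{cut} $0\le t\le T$, the
\emph{block} $\mH_f^t$ is the matrix $(f(uv))$ with $u\in\Sigma^t$ and
$v\in\Sigma^{T-t}$. If we extend $f$ by zero to $\sstar$, the blocks occupy
disjoint rows and disjoint columns of $\mH_f$, and all other entries vanish. If a
WFA $A$ agrees with $f$ on $\Sigma^T$, then $\mH_f^t=\mP_t\mS_t^\top$. Here the
forward matrix $\mP_t$ has rows $\azero^\top\A_u$ and the backward matrix $\mS_t$
has rows $(\A_v\ainf)^\top$.

A WFA is \emph{layered} if its states are split into layers $0,\dots,T$, every
transition goes to the next layer, and initial and final weights lie in layers
$0$ and $T$ respectively. Its \emph{width} is the size of the largest layer.

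\section{Approximate Minimization in $\ell^p$}\label{sec:upper}

Put $K(k,T)=(5k+5)^{2\lceil\log(T+2)\rceil+7}$.

\begin{theorem}\label{thm:upper}
Let $1\le p\le\infty$, $k,T\ge1$ and $\varepsilon>0$. Let $f$ be supported on
$\Sigma^T$, and suppose that each block $\mH_f^t$ is within $\varepsilon$ of a
matrix of rank at most $k$. Then a layered WFA $\hat A$ of width at most $k$
satisfies
\[
\norm{f-f_{\hat A}}_p\le K(k,T)\,\varepsilon \enspace.
\]
If $\delta_{k,p}(f)<\varepsilon$, then $\hat A$ has at most $k$ states in total.

For $p=1$, suppose we are given $k$, $T$, $\varepsilon$ and a WFA with $n$ states
that agrees with $f$ on $\Sigma^T$. Then a randomized algorithm finds such an
$\hat A$ with probability at least $0.9$. The number of arithmetic operations is
polynomial in $n$, $|\Sigma|$, $k$, $T$ and $\log(2+\norm{f}_1/\varepsilon)$.
\end{theorem}

\subsection{Pivot Systems}

In place of singular vectors we use test vectors of nearly maximal volume, in the
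spirit of~\cite{gt}.

\begin{definition}
A \emph{pivot system of level $\tau$} for a finite matrix $\mH$ is a pair of
matrices $\bPhi,\bPsi$ with $r\le k$ columns each, all of $\ell^{p'}$ norm at
most $1$, such that $\C=\bPhi^\top\mH\bPsi$ is invertible and:
\begin{enumerate}
\item[(P1)] the entries of $\C^{-1}$ are at most $2/\tau$ in absolute value;
\item[(P2)] the columns of $\mH\bPsi\C^{-1}$ and the rows of
$\C^{-1}\bPhi^\top\mH$ have $\ell^p$ norm at most $4$;
\item[(P3)] $\mZ=\mH-\mH\bPsi\C^{-1}\bPhi^\top\mH$ satisfies
$\norm{\mZ}_p\le12k\tau$.
\end{enumerate}
We allow $r=0$, in which case $\mZ=\mH$.
\end{definition}

\begin{lemma}\label{lem:pivot}
Suppose $\mH$ is within $\varepsilon$ of rank at most $k$, and
$\tau\ge4(k+1)^3\varepsilon>0$. Then $\mH$ has a pivot system of level $\tau$ with
$2$ in place of $4$ in (P2) and $3k\tau$ in place of $12k\tau$ in (P3). For $p=1$
it can be found with a number of arithmetic operations polynomial in the
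dimensions of $\mH$, in $k$, and in $\log(2+\norm{\mH}_1/\tau)$.
\end{lemma}
\begin{proof}
Write $\mH=\mX+\mE$ with $\rank(\mX)\le k$ and $\norm{\mE}_p\le\varepsilon$.
Start from $r=0$, where the potential $|\det\C|/\tau^r$ is $1$. We repeatedly
apply the first of three moves that is available. Each move at least doubles the
potential, and $r$ never exceeds $k+1$.

\emph{Deletion.} If $|\C^{-1}(j,i)|>2/\tau$, delete column $i$ of $\bPhi$ and
column $j$ of $\bPsi$. By Cramer's rule the potential is multiplied by
$\tau|\C^{-1}(j,i)|>2$.

If no deletion is available, then $r\le k$. Otherwise
$\C^{-1}\bPhi^\top\mX\bPsi=\mI-\C^{-1}\bPhi^\top\mE\bPsi$ would be singular. This
is impossible, because $\C^{-1}\bPhi^\top\mE\bPsi$ has entries at most
$2r\varepsilon/\tau$ and hence spectral radius at most $2r^2\varepsilon/\tau<1$.

\emph{Exchange.} If column $i$ of $\mH\bPsi\C^{-1}$ has norm greater than $2$,
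replace column $i$ of $\bPhi$ by a vector that norms it. The determinant is
multiplied by that norm. Rows of $\C^{-1}\bPhi^\top\mH$ are treated symmetrically.

\emph{Insertion.} Suppose neither move is available and $\norm{\mZ}_p>3k\tau$.
The operator $\mQ=\mH\bPsi\C^{-1}\bPhi^\top$ has norm at most $2k$ on $\ell^p$.
Hence $\mZ=(\mI-\mQ)\mH=\mX'+\mE'$ with $\rank(\mX')\le k$ and
$\norm{\mE'}_p\le\varepsilon':=(2k+1)\varepsilon$. Let $\psi_u$ norm row $u$ of
$\mZ$, and let $\mu=\max_u\norm{\mZ\psi_u}_p$. Let $c$ norm the vector of row
norms of $\mZ$, and let $\mM$ have rows $c_u\psi_u^\top$. Then
$\norm{\mM}_{p'}=1$ and $\tr(\mZ\mM^\top)=\norm{\mZ}_p$. For every $w$,
\[
\norm{\mX'\mM^\top w}_p=\Big\|\sum_uw_uc_u\mX'\psi_u\Big\|_p
\le(\mu+\varepsilon')\norm{w}_p \enspace.
\]
So $\mX'\mM^\top$ has at most $k$ non-zero eigenvalues, each of modulus at most
$\mu+\varepsilon'$. Taking traces gives
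$\norm{\mZ}_p\le k\mu+(k+1)\varepsilon'\le k\mu+\tau$, and therefore $\mu>2\tau$.
Append a maximizing $\psi_u$ to $\bPsi$, and a vector norming $\mZ\psi_u$ to
$\bPhi$. By the Schur complement formula the determinant is multiplied by $\mu$.

Since $|\det\C|\le(r\norm{\mH}_p)^r$, the process stops after at most
$(k+1)\log(2+(k+1)\norm{\mH}_p/\tau)$ moves. It stops at a system with the
required properties.
\end{proof}

\subsection{The Truncation and its Error}

Let $A$ agree with $f$ on $\Sigma^T$. Put $\kappa=22k^2$ and
$\tau_*=48(k+1)^7\varepsilon$, and let $\nu(t)$ be the exponent of $2$ in $t+1$.
The procedure \textsf{PivotTruncation} is as follows.
\begin{enumerate}
\item For each cut $t$, find a pivot system $\bPhi_t,\bPsi_t$ for $\mH_f^t$ of
level $\tau_t=\kappa^{\nu(t)}\tau_*$. Let $r_t$ be its size.
\item Set $\mat{U}_t=\mS_t^\top\bPsi_t\C_t^{-1}$ and
$\mat{V}_t=\bPhi_t^\top\mP_t$.
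\item Return the layered WFA $\hat A$ with $r_t$ states in layer $t$, initial
weights $\azero^\top\mat{U}_0$, transition weights
$\mat{V}_{t-1}\A_\sigma\mat{U}_t$ and final weights $\mat{V}_T\ainf$.
\end{enumerate}
With $\bPi_t=\mat{U}_t\mat{V}_t$, the output computes
$\azero^\top\bPi_0\A_{x_1}\bPi_1\cdots\A_{x_T}\bPi_T\ainf$ on $\Sigma^T$, and zero
elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Error.} For an interval $I$ of cuts, let $f_I$ be the function on $\Sigma^T$
obtained by inserting $\bPi_t$ only at the cuts $t\in I$. We prove by induction
on $h$ that
\[
\nu(t)<h\text{ for all }t\in I\quad\Longrightarrow\quad
\norm{f-f_I}_p\le\kappa^h\tau_* \enspace.
\]
For $h=0$ the interval is empty. For $h\ge1$, at most one $t\in I$ has
$\nu(t)=h-1$, and if there is none we are done. Otherwise $t$ separates $I$ into
intervals $I_1$ and $I_2$, whose errors are at most $\tau=\tau_t$ by induction.

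Drop the index $t$. Let $\mP+\mD$ be the forward matrix with the insertions of
$I_1$, and $\mS+\mD'$ the backward matrix with those of $I_2$. The inductive
bounds read $\norm{\mD\mS^\top}_p\le\tau$ and $\norm{\mP\mD'^\top}_p\le\tau$. The
block of $f_I-f$ is
\[
\mP(\bPi-\mI)\mS^\top+\mD\bPi\mS^\top+\mP\bPi\mD'^\top+\mD\bPi\mD'^\top \enspace.
\]
The first term has norm at most $12k\tau$ by (P3). The second equals
$(\mD\mS^\top\bPsi)(\C^{-1}\bPhi^\top\mH)$ and has norm at most $4k\tau$ by (P2).
The third is symmetric. The fourth equals
$(\mD\mS^\top\bPsi)\C^{-1}(\bPhi^\top\mP\mD'^\top)$ and has norm at most
$2k^2\tau$ by (P1). The total is at most $\kappa\tau$, which completes the
induction. Taking all cuts and $h=\lceil\log(T+2)\rceil$ gives the stated bound.

\emph{Number of states.} Suppose $\mH_f=\mX+\mE$ with $\rank(\mX)\le k$ and
$\norm{\mE}_p\le\varepsilon$. If $\sum_tr_t>k$, choose a set of cuts whose sizes
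$r_t$ sum to a number in $(k,2k]$. Extend their test vectors by zeros and collect
them in $\bPhi,\bPsi$. Then $\C=\bPhi^\top\mH_f\bPsi$ is block diagonal with
blocks $\C_t$. As in Lemma~\ref{lem:pivot}, $\C^{-1}\bPhi^\top\mE\bPsi$ must have
eigenvalue $1$. But its spectral radius is at most $4k^2\varepsilon/\tau_*<1$.

\emph{Computation for $p=1$.} The blocks have exponential size, so we compress
them first; compare~\cite{fu}, where distances are computed by compressing one
letter at a time. We use the theorem of Cohen and Peng~\cite{cp}. Given a matrix
$\mM$ with $n$ columns and $0<\eta<1/2$, one can compute in randomized polynomial
time a matrix $\tilde\mM$ with $\mathrm{poly}(n,1/\eta)$ rows such that, with
probability at least $1-\eta$, we have
$\big|\norm{\tilde\mM w}_1-\norm{\mM w}_1\big|\le\eta\norm{\mM w}_1$ for all $w$.

Take $\eta=1/(20T)$ and $\tilde\mP_0=\azero^\top$. Obtain $\tilde\mP_{t+1}$ by
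stacking the matrices $\tilde\mP_t\A_\sigma$ and compressing the result. Since
$\norm{\mP_{t+1}w}_1=\sum_\sigma\norm{\mP_t\A_\sigma w}_1$, the distortions
multiply. Treat the backward matrices in the same way. After a final rescaling,
with probability at least $0.9$ we have, at every cut and for every $w$,
\begin{equation}\label{eq:sketch}
\tfrac12\norm{\mP w}_1\le\norm{\tilde\mP w}_1\le\norm{\mP w}_1 \enspace,\qquad
\tfrac12\norm{\mS w}_1\le\norm{\tilde\mS w}_1\le\norm{\mS w}_1 \enspace.
\end{equation}
Hence $\tfrac14\norm{\mP\mM\mS^\top}_1\le\norm{\tilde\mP\mM\tilde\mS^\top}_1
\le\norm{\mP\mM\mS^\top}_1$ for every $\mM\in\R^{n\times n}$.

Lemma~\ref{lem:pivot}, applied to the true block at level $4(k+1)^3\varepsilon$,
shows that some $\bPi$ of rank at most $k$ has
$\norm{\mP(\mI-\bPi)\mS^\top}_1\le12(k+1)^4\varepsilon$. So
$\tilde\mH=\tilde\mP\tilde\mS^\top$ is within $12(k+1)^4\varepsilon$ of rank at
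most $k$. By the choice of $\tau_*$ we can run the lemma on $\tilde\mH$ at level
$\tau_t$. Let $\tilde\bPhi,\tilde\bPsi$ be the result.

By \eqref{eq:sketch} and the Hahn--Banach theorem there are $\bPhi,\bPsi$ with
entries in $[-1,1]$ such that $\bPhi^\top\mP=\tilde\bPhi^\top\tilde\mP$ and
$\mS^\top\bPsi=\tilde\mS^\top\tilde\bPsi$. They have the same matrix $\C$. Passing
to the true block costs a factor $2$ in (P2) and a factor $4$ in (P3), so they
form a pivot system for it. Steps 2 and 3 need only the small matrices
$\tilde\bPhi^\top\tilde\mP$, $\tilde\mS^\top\tilde\bPsi$ and $\C$.
\end{proof}

\subsection{Strings of Unbounded Length}

\begin{corollary}\label{cor:general}
Let $A$ be a WFA realizing $f\in\ell^1$, and let $k,T\ge1$. Suppose that
$\varepsilon>\min\{\delta_{k,1}(f),\epsopt_{k,1}(f)\}$. With the success
probability and operation count of Theorem~\ref{thm:upper}, one can compute a WFA
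$\hat A$ with at most $(k+1)(T+1)$ states such that
\[
\norm{f-f_{\hat A}}_1\le K(k+1,T)\,\varepsilon+\sum_{|x|>T}|f(x)| \enspace.
\]
\end{corollary}
\begin{proof}
Add a letter $\#$. Define $f'$ on strings of length $T$ by
$f'(x\#^{T-|x|})=f(x)$ for $x\in\Sigma^{\le T}$, and $f'=0$ otherwise. A WFA with
one more state than $A$ agrees with $f'$ on these strings. In a block of $f'$,
the rows that contain $\#$ have rank at most one. The other rows form, up to zero
columns, a submatrix of $\mH_f$ in which no string occurs twice. So each block is
within $\varepsilon$ of rank at most $k+1$. Apply Theorem~\ref{thm:upper}. Give
each state in layer $t$ the final weight that it assigns to $\#^{T-t}$, and delete
the transitions labelled $\#$.
\end{proof}

\section{The Quasi-Polynomial Loss is Necessary}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $p\in[1,\infty]$ with $p\ne2$ there is $c>0$ with the following
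property. For all sufficiently large $k$ and all integers $T$ with
$(\log k)^3\le T\le k^c$, there is a function $f$ supported on $\{0,1\}^T$ with
$\norm{f}_p=1$ such that:
\begin{enumerate}
\item $\delta_{k,p}(f)\le k^{-c\log T}$;
\item $\norm{f-g}_p\ge0.9$ for every function $g$ on $\{0,1\}^T$ whose blocks all
have rank at most $k^{1+c}$. In particular, $\norm{f-f_A}_p\ge0.9$ for every WFA
$A$ with at most $k^{1+c}$ states.
\end{enumerate}
For $p=1$, the function $f$ can be chosen to be the distribution of a
probabilistic automaton with at most $k^2$ states.
\end{theorem}

Let $\Lambda_p(k,T)$ be the supremum of $\epsopt_{k,p}(f)/\delta_{k,p}(f)$ over
all $f$ supported on $\{0,1\}^T$ with $\delta_{k,p}(f)>0$. Combining
\eqref{eq:sva} with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the
following.

\begin{corollary}
We have $\Lambda_2(k,T)\le1$. For each fixed $p\ne2$ we have
$\Lambda_p(k,T)=k^{\Theta(\log T)}$, uniformly in the range of
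Theorem~\ref{thm:lower}.
\end{corollary}

This section builds the two analytic ingredients of Theorem~\ref{thm:lower}, and
Appendix~\ref{sec:proof} turns them into a function on strings. From now on
$p\neq2$ is fixed, constants depend only on $p$, and $s$ is a large integer. No
input automaton occurs below, so we reuse the letter $n$.

\subsection{Close Functions with Distant Spectra}

For even $a$ and $\chi\in\F_2^a$, let
$\mathfrak{b}(\chi)=(-1)^{\chi_1\chi_2+\dots+\chi_{a-1}\chi_a}$. Put
$G=(\F_2^a)^s$. For $\chi\in G$, let $\wt(\chi)\in[0,1]$ be the fraction of its
$s$ components at which $\mathfrak{b}=+1$.

\begin{lemma}\label{lem:pair}
There is a constant $a$ such that for every $s$ there are $B_0,B_1:G\to\R$ with
\[
\norm{B_1}_{L^p}=1 \enspace,\qquad\norm{B_1-B_0}_{L^p}\le2^{-s} \enspace.
\]
Moreover, $\wt\le1/3$ on the spectrum of $B_0$, and $\wt=1$ on the spectrum of
$B_1$.
\end{lemma}
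\begin{proof}
On $\F_2^a$, let $v_\pm$ be the sum of the characters $e_\chi$ with
$\mathfrak{b}(\chi)=\pm1$. The function $v_++v_-$ is a point mass of norm
$2^{a(1-1/p)}$. The function $v_+-v_-$ has modulus $2^{a/2}$ everywhere, as one
checks for $a=2$ and extends by taking products. Since $p\ne2$, we can choose $a$
so that one of these two norms is at least $1025$ times the other. Then, for a
suitable sign and a common scaling, $\beta_1=v_+$ and $\beta_0=\pm v_-$ satisfy
$\norm{\beta_1}_{L^p}=1$ and $\norm{\beta_1-\beta_0}_{L^p}\le1/512$.

Let $B_1=\beta_1^{\otimes s}$, and expand it using
$\beta_1=\beta_0+(\beta_1-\beta_0)$. Let $B_0$ be the sum of the terms with at
most $s/3$ factors $\beta_1-\beta_0$. The claims about the spectra follow. There
are at most $2^s$ remaining terms, each of norm at most $2^s512^{-s/3}=4^{-s}$.
\end{proof}

\subsection{Hiding the Descent}

We write tensor products by juxtaposition, so that $B_1B_0^2$ is the function
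$B_1(z_1)B_0(z_2)B_0(z_3)$ on $G^3$. Define functions $F_l$ on $G^{n_l}$ by
$n_0=0$, $F_0=1$, $n_{l+1}=2n_l+2$ and
\begin{equation}\label{eq:rec}
F_{l+1}=F_l\,B_0B_0\,B_0^{n_l}\;+\;B_1^{n_l}\,B_1B_1\,F_l\;-\;F_l\,B_0B_1\,F_l
\enspace.
\end{equation}
Expanding the recursion writes $F_l$ as a signed sum of products
$B_{\pi_1}\cdots B_{\pi_{n_l}}$ over patterns $\pi\in\{0,1\}^{n_l}$. Put $\pi_0=1$
and $\pi_{n_l+1}=0$. A pattern has a \emph{descent} at $t\in\{0,\dots,n_l\}$ if
$(\pi_t,\pi_{t+1})=(1,0)$. Let $F_l^{(t)}$ be the part of the sum formed by the
patterns with a descent at $t$. Every pattern has a descent somewhere.
Nevertheless, each $F_l^{(t)}$ turns out to be tiny. The coefficients of the
patterns form a design for the induction principle in the sense of~\cite{bp}. We
need quantitative bounds, and prove them directly.

A \emph{program} for a function on $G^j$ is a layered graph with one source, one
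sink and $j$ layers of edges, each edge labelled by a function on $G$. It
computes the sum, over all paths, of the tensor product of the labels. Its
\emph{width} is the largest number of vertices in a layer. Its \emph{mass} is the
sum, over all paths, of the product of the $L^p$ norms of the labels. The mass
bounds the $L^p$ norm of the function. Under sums, widths and masses at most add.
Under tensor products, masses multiply and the width is the larger of the two.

\begin{lemma}\label{lem:design}
Let $L\ge1$, $n=n_L$ and $\zeta=n2^{-s}\le1/20$. Then:
\begin{enumerate}
\item $\norm{F_L-B_1^n}_{L^p}\le3\zeta$, and $F_L$ has a program of width at most
$2L+1$ and mass at most $1+3\zeta$;
\item for $0\le t\le n$, the function $F_L^{(t)}$ has a program of width at most
$2L$, and $\norm{F_L^{(t)}}_{L^p}\le(6\zeta)^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
A product of at most $n$ factors from $\{B_0,B_1\}$ has norm at most
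$1+2\zeta\le2$. By telescoping, the difference of two such products of equal
length has a program of width at most $2$ and mass at most $2\zeta$.

For $l<L$ write $h=n_l+1$, and define
\[
X_l=F_lB_0-B_1^{h} \enspace,\qquad Y_l=B_1F_l-B_0^{h} \enspace.
\]
Then \eqref{eq:rec} becomes $F_{l+1}=B_1^hB_0^h-X_lY_l$. Hence, for $l+1<L$,
\[
X_{l+1}=(B_1^hB_0^{h+1}-B_1^{2h+1})-X_lY_lB_0 \enspace,\qquad
Y_{l+1}=(B_1^{h+1}B_0^h-B_0^{2h+1})-B_1X_lY_l \enspace.
\]
Since $Y_0=-X_0=B_1-B_0$ and $2\zeta+2(3\zeta)^2\le3\zeta$, induction gives
programs for $X_l$ and $Y_l$ of width at most $2l+2$ and mass at most $3\zeta$.
The first claim follows from the formula for $F_{l+1}$ with $l=L-1$.

For the second claim, let $0\le t\le n_l$. A descent at $t$ can occur only in the
first and third terms of \eqref{eq:rec}. A descent at $n_l+2+t$ can occur only in
the second and third. None occurs at $n_l+1$. Collecting terms,
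\[
F_{l+1}^{(t)}=-F_l^{(t)}B_0\,Y_l \enspace,\qquad
F_{l+1}^{(n_l+1)}=0 \enspace,\qquad
F_{l+1}^{(n_l+2+t)}=-X_l\,B_1F_l^{(t)} \enspace.
\]
Starting from $F_0^{(0)}=1$, each level multiplies the norm by at most $6\zeta$,
and the width stays at most $2L$.
\end{proof}

In Appendix~\ref{sec:proof} we embed $F_L$ isometrically into the functions on
bit strings. Between consecutive arguments we place a gate whose rank is large at
a descent and smaller otherwise. Removing $F_L^{(t)}$ then lowers the rank at gate
$t$ at a cost of $(6\zeta)^L=k^{-\Omega(\log T)}$. An automaton needs low rank at
all gates at once, and this forces it to lose almost all of $F_L$.

\section{Technical Discussions}\label{sec:discuss}

\subsection{Scope of the Lower Bound}

Theorem~\ref{thm:lower} concerns the existence of approximations. It therefore
applies to every method, with any running time, including SVA truncation and
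spectral learning. It also allows the approximating automaton to have negative
weights, and transition matrices that change from one position to the next. If
the approximation is a probability distribution, its total variation distance
from the example for $p=1$ is at least $0.45$. So the assumption that a
distribution has a Hankel matrix close to rank $k$ is much weaker than the
assumption that it is close to a WFA with $k$ states.

There are two things the theorem does not show. It gives no computational
hardness for approximating $\epsopt_{k,1}$, because in our examples the optimum
itself is large. It also does not exclude a polynomial loss when the automaton
may use $k^2$ or more states, since our probabilistic examples are realized
exactly with that many.

\subsection{Matrix Product Operators}

The example for $p=1$ defines a diagonal density operator
$\rho=\sum_xf(x)|x\rangle\langle x|$ on $T$ qubits. Across every cut, $\rho$ is
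within $k^{-c\log T}$ in trace norm of an operator of Schmidt rank at most $k$.
Now take any matrix product operator of bond dimension $D\le k^{1+c}/2$. The real
part of its diagonal is a function whose blocks have rank at most $2D$, and
passing to it does not increase the distance to $\rho$. So the operator is at
distance at least $0.9$ from $\rho$ in trace norm. In the range of
Theorem~\ref{thm:lower}, a loss of the order $k^{O(\log T)}$ obtained
in~\cite{gmsc} is thus unavoidable when approximations of the individual cuts are
merged at the same bond dimension, even for classical states.

\section{Conclusions and Future Work}\label{sec:conclusion}

The bound for SVA truncation says that in $\ell^2$ it is as easy to approximate a
function by an automaton as to approximate its Hankel matrix by a matrix of low
rank. We have shown that this is special to $\ell^2$. In every other $\ell^p$,
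and in particular in total variation, the two errors can differ by a factor
$k^{\Theta(\log T)}$ in the stated range, and by no more.

Three questions remain. The first is whether a polynomial loss becomes possible
with $k^C$ states for some large constant $C$. The second is whether the factor
$T+1$ in the size of the automaton in Corollary~\ref{cor:general} can be removed.
The third is whether an efficient algorithm that does not rely on low-rank
approximation of the blocks can approximate $\epsopt_{k,1}$ within a polynomial
factor.

\begin{thebibliography}{99}
\small
\bibitem{blppr} B.~Balle, C.~Lacroce, P.~Panangaden, D.~Precup and G.~Rabusseau.
Optimal spectral-norm approximate minimization of weighted finite automata.
\emph{ICALP}, 2021.
\bibitem{bpp15} B.~Balle, P.~Panangaden and D.~Precup. A canonical form for
weighted automata and applications to approximate minimization. \emph{LICS},
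2015. arXiv:1501.06841.
\bibitem{bpp19} B.~Balle, P.~Panangaden and D.~Precup. Singular value automata and
approximate minimization. \emph{Math. Struct. Comput. Sci.}, 29:1444--1478, 2019.
\bibitem{br} J.~Berstel and C.~Reutenauer. \emph{Noncommutative Rational Series
with Applications}. Cambridge University Press, 2011.
\bibitem{bp} S.~Buss and T.~Pitassi. Good degree bounds on Nullstellensatz
refutations of the induction principle. \emph{J. Comput. Syst. Sci.}, 57, 1998.
\bibitem{clmmps} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and
A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{cp} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights.
\emph{STOC}, 2015.
\bibitem{fu} Y.~Fu. On deterministically computing total variation distance via
zonotope compression. arXiv:2609.24235, 2026.
\bibitem{gt} S.~Goreinov and E.~Tyrtyshnikov. The maximal-volume concept in
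approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.
\bibitem{gmsc} J.~Guth Jarkovsk\'y, A.~Moln\'ar, N.~Schuch and J.~I. Cirac.
Efficient description of many-body systems with matrix product density operators.
\emph{PRX Quantum}, 1:010304, 2020.
\bibitem{hkz} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning
hidden Markov models. \emph{COLT}, 2009.
\bibitem{kw} S.~Kiefer and B.~Wachter. Stability and complexity of minimising
probabilistic automata. \emph{ICALP}, 2014.
\bibitem{kulesza} A.~Kulesza, N.~R. Rao and S.~Singh. Low-rank spectral learning.
\emph{AISTATS}, 2014.
\bibitem{lpr} C.~Lacroce, P.~Panangaden and G.~Rabusseau. Towards an AAK theory
approach to approximate minimization in the multi-letter case. arXiv:2206.00172,
2022.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{oseledets} I.~Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci.
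Comput.}, 33, 2011.
\bibitem{savostyanov} D.~Savostyanov. Quasioptimality of maximum-volume cross
interpolation of tensors. \emph{Linear Algebra Appl.}, 458, 2014.
\bibitem{sherstov} A.~Sherstov. The pattern matrix method. \emph{SIAM J. Comput.},
40, 2011.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

Let $L\ge1$ and $n=n_L$, and assume $n\le2^{s/4}$. Write $F=F_L$ and
$F^{(t)}=F_L^{(t)}$. Then $\zeta=n2^{-s}\le2^{-3s/4}$. All $o(1)$ terms tend to
zero as $s\to\infty$, uniformly in $n$.

\subsection{Detecting a Descent with Affine Forms}

Call $\chi\in G$ \emph{high} if $\wt(\chi)\ge2/3$, and \emph{low} otherwise. Call
a pair $(\chi,\chi')$ \emph{crossing} if $\chi$ is high and $\chi'$ is low. Call it
\emph{cheap} if $\wt(\chi)\le1/3$ or $\wt(\chi')=1$.

\begin{lemma}\label{lem:forms}
There are constants $0<\gamma<1/100$ and $\lambda\ge2a$ such that, for
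$N=\lambda s$, there are affine forms $\ell_1,\dots,\ell_N:G\times G\to\F_2$ with
the following properties. At least $N/2$ of them are constant. The set
$I(\chi,\chi')=\{i:\ell_i(\chi,\chi')=1\}$ has size at most $(3/4-\gamma)N$ for
cheap pairs, and at least $(3/4+\gamma)N$ for crossing pairs.
\end{lemma}
\begin{proof}
Let $\varphi(\chi,\chi')=(\wt(\chi)-\frac13)(1-\wt(\chi'))-\frac1{18}$. It is at
most $-1/18$ on cheap pairs and at least $1/18$ on crossing pairs. The sum of the
absolute values of the Fourier coefficients is a submultiplicative norm. For
$\wt$, which is an average of Boolean functions of $a$ bits, this norm is at most
$2^a$. So for $\varphi$ it is at most $M=(2^a+1)^2+1$.

It follows that $-\varphi/M$ is a convex combination of functions $(-1)^\ell$ with
$\ell$ affine. A form $\ell$ drawn according to this combination satisfies
$\Pr[\ell(\chi,\chi')=1]=\frac12+\varphi(\chi,\chi')/(2M)$. With
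$\gamma=1/(144M)$, this is at most $\frac12-4\gamma$ on cheap pairs and at least
$\frac12+4\gamma$ on crossing pairs.

Let $\lambda\ge a/\gamma^2$ be an even integer, and draw $N/2$ forms
independently. By Hoeffding's inequality, for a given pair the empirical frequency
errs by $2\gamma$ in the harmful direction with probability at most
$e^{-4\gamma^2N}<4^{-as}$. There are $4^{as}$ pairs, so some draw works for all of
them. Add $N/2$ copies of the constant form $1$.
\end{proof}

Note that $|G|^2\le2^N$. Put $q=8/\gamma$, and fix a power of two $d$ with
$d^{\gamma/2}\ge16q$. Put $b=(n+1)N$.

\subsection{The Embedding}

Let $\cY=[d]^N$ and $\cX=\{\pm1\}^{N\times d}$. A \emph{round} is a pair
$(y,x)\in\cY\times\cX$, written in binary with $y$ first. For $I\subseteq[N]$ put
\[
M_I(y,x)=\prod_{i\in I}x_{i,y_i} \enspace.
\]
This is a product of index functions, as in the pattern matrix
method~\cite{sherstov}. A \emph{gate} $u$ is a sequence of $b$ rounds, and
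$\Xi_I(u)$ is the product of $M_I$ over these rounds. We parse bit strings of
length $T_0=nas+(n+1)bN(d+\log d)$ as
\[
w=u_0\,z_1\,u_1\,z_2\cdots z_n\,u_n \enspace,
\]
where the $u_t$ are gates and $z_t\in G$. Fix $\chi_0,\chi_{n+1}\in G$ with
$\wt(\chi_0)=1$ and $\wt(\chi_{n+1})=0$. For $\phi:G^n\to\R$ define
\begin{equation}\label{eq:J}
J\phi(w)=\sum_{\chi_1,\dots,\chi_n}\hat\phi(\chi_1,\dots,\chi_n)
\prod_{t=1}^ne_{\chi_t}(z_t)\prod_{t=0}^n\Xi_{I(\chi_t,\chi_{t+1})}(u_t) \enspace.
\end{equation}

Let $\xi_i(u)=\Xi_{\{i\}}(u)\in\{\pm1\}$. Then
$\Xi_{I(\chi,\chi')}(u)=\prod_i\xi_i(u)^{\ell_i(\chi,\chi')}$. Since the forms are
affine, this equals $\pm e_\chi(\theta(u))\,e_{\chi'}(\theta'(u))$, where the sign
and the elements $\theta(u),\theta'(u)\in G$ depend only on the vector $\xi(u)$.
Consequently
\begin{equation}\label{eq:shift}
J\phi(w)=\varsigma(w)\,\phi(\bar z_1,\dots,\bar z_n) \enspace,\qquad
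\bar z_t=z_t+\theta'(u_{t-1})+\theta(u_t) \enspace.
\end{equation}
Here $\varsigma(w)=\pm1$ is a product of signs, one determined by each $\xi(u_t)$,
and it does not depend on $\phi$. For fixed gates, $\bar z$ is uniform on $G^n$.
So $J$ preserves every $L^p$ norm.

\begin{lemma}\label{lem:blocks}
Every block of $JF$ has the form $\mX+\mE$, where $\mE$ is the corresponding block
of a function of $L^p$ norm at most $(6\zeta)^L$, and
\[
\rank(\mX)\le k_0:=(4L+1)\,2^Nd^{(3/4-\gamma)N} \enspace.
\]
\end{lemma}
\begin{proof}
Suppose $\phi$ has a program of width $\mathsf{w}$. For each $t$, the function
$\hat\phi$ is then a sum of at most $\mathsf{w}$ products of a function of
$\chi_1,\dots,\chi_t$ and a function of $\chi_{t+1},\dots,\chi_n$.

Consider first a cut inside $z_t$. Fixing $\chi_t$ and one of these products in
\eqref{eq:J} leaves a term of rank at most one. So the block of $JF$ has rank at
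most $(2L+1)|G|\le k_0$, and we take $\mE=0$.

Now consider a cut inside gate $u_t$, or at one of its ends. Take
$\phi=F-F^{(t)}$, which has a program of width at most $4L+1$. Every pattern that
remains in $\phi$ has $\pi_t=0$ or $\pi_{t+1}=1$. By Lemma~\ref{lem:pair} and the
choice of $\chi_0$ and $\chi_{n+1}$, only cheap pairs $(\chi_t,\chi_{t+1})$
contribute to $J\phi$. Fix such a pair and one of the products. What is left is a
function of the letters before the gate, times $\Xi_I(u_t)$, times a function of
the letters after the gate.

Across any cut, $\Xi_I$ has rank at most $d^{|I|}$. Indeed, if the cut falls in
the round $(y,x)$, we can sum over the possible values of $(y_i)_{i\in I}$. Each
summand of $M_I$ is a product of functions of single letters. So the block of
$J\phi$ has rank at most $(4L+1)|G|^2d^{(3/4-\gamma)N}\le k_0$. The remainder is
$JF^{(t)}$, which Lemma~\ref{lem:design} bounds.
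\end{proof}

\subsection{Low Rank Cannot Pass a Crossing Gate}

A function of low rank may concentrate on a few strings, so an ordinary
correlation bound is not enough in $L^1$. The next lemma discards a small part of
each round. Its first step is the reweighting lemma of~\cite{clmmps}, whose proof
we include.

\begin{lemma}\label{lem:round}
Let $\cV\subseteq\R^{\cY}$ be a subspace of dimension at most $r=2^Nd^{3N/4}$.
There is $\omega:\cY\times\cX\to[0,1]$ with $\E\omega\ge1-2^{1-N}$ such that
\[
\big|\E_y\,\omega(y,x)M_I(y,x)v(y)\big|\le\tfrac12\,\E_y|v(y)|
\]
for all $x\in\cX$, all $v\in\cV$ and all $I$ with $|I|\ge(3/4+\gamma)N$.
\end{lemma}
\begin{proof}
Let $\tau=2^Nr/|\cY|$. We first find weights $\rho_y\in[0,1]$, all but a fraction
$2^{-N}$ of them equal to $1$, such that
\begin{equation}\label{eq:lev}
\rho_yv(y)^2\le\tau\sum_{y'}\rho_{y'}v(y')^2
\qquad\text{for all }y\in\cY,\ v\in\cV \enspace.
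\end{equation}
Let $\mat{v}_y$ be the vector of values at $y$ of a basis of $\cV$. For
$\epsilon>0$ put
\[
\lambda_y=\rho_y\mat{v}_y^\top
\Big(\epsilon\mI+\sum_{y'}\rho_{y'}\mat{v}_{y'}\mat{v}_{y'}^\top\Big)^{-1}\mat{v}_y
\enspace.
\]
These numbers are continuous in $\rho$ and sum to at most $r$. Raising one weight
does not raise any other $\lambda_y$. Maximize $\sum_y\rho_y$ subject to
$\lambda_y\le\tau$ for all $y$; the feasible set is compact and contains $0$. At a
maximum, $\rho_y<1$ implies $\lambda_y=\tau$. So at most $r/\tau=2^{-N}|\cY|$
weights are below $1$. The inequality $\lambda_y\le\tau$ says that
$\rho_y(\mat{v}_y^\top c)^2\le\tau\big(\epsilon\norm{c}_2^2+
\sum_{y'}\rho_{y'}(\mat{v}_{y'}^\top c)^2\big)$ for all $c$. Letting
$\epsilon\to0$ along a convergent subsequence gives \eqref{eq:lev}.

Let $\mQ$ be the orthogonal projection of $\R^{\cY}$ onto
$\{\sqrt\rho\,v:v\in\cV\}$. By \eqref{eq:lev}, $\mQ(y,y)\le\tau$. Define
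\[
Z_{y,I}(x)=\sum_{y'}\mQ(y,y')\sqrt{\rho_{y'}}\,M_I(y',x) \enspace.
\]
Then $\sum_y\rho_yM_I(y,x)v(y)=\sum_yZ_{y,I}(x)\sqrt{\rho_y}\,v(y)$ for $v\in\cV$.
Call $x$ \emph{good} if $|Z_{y,I}(x)|\le1/2$ for all $y$ and all $I$ with
$|I|\ge(3/4+\gamma)N$. Set $\omega(y,x)=\rho_y$ for good $x$, and $\omega(y,x)=0$
otherwise. The required inequality holds, and it remains to count the good $x$.

The function $Z_{y,I}$ is a polynomial of degree at most $N$ in $x$. Each of its
monomials comes from exactly $|\cY|d^{-|I|}$ values of $y'$. By Cauchy--Schwarz,
\[
\E Z_{y,I}^2\le|\cY|d^{-|I|}\sum_{y'}\mQ(y,y')^2
=|\cY|d^{-|I|}\,\mQ(y,y)\le4^Nd^{-\gamma N} \enspace.
\]
The inequalities of Bonami and Markov now give
\[
\Pr\big[|Z_{y,I}|>\tfrac12\big]\le(16q\,d^{-\gamma})^{qN/2}
\le d^{-\gamma qN/4}=d^{-2N} \enspace.
\]
There are at most $d^N2^N$ pairs $(y,I)$, and $d\ge4$. So all but a fraction
$2^{-N}$ of the $x$ are good.
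\end{proof}

\begin{lemma}\label{lem:far}
If all blocks of $g:\{0,1\}^{T_0}\to\R$ have rank at most $m=d^{3N/4}$, then
$\norm{JF-g}_{L^p}\ge1-o(1)$.
\end{lemma}
\begin{proof}
Choose $\psi:G\to\R$ with $\norm{\psi}_{L^{p'}}=1$ and $\E[\psi B_1]=1$. Note that
$|\hat\psi|\le1$. Let $\Theta=J(\psi^{\otimes n})$. We will choose a weight from
Lemma~\ref{lem:round} for each of the $(n+1)b$ rounds. Each weight depends only on
the letters of its own round. Let $\Omega$ be their product.

Whatever the choices, $\norm{\Omega\Theta}_{L^{p'}}\le1$. Moreover, by
\eqref{eq:shift} and Lemma~\ref{lem:design},
\begin{equation}\label{eq:signal}
\E[\Omega\Theta\cdot JF]=\E[\Omega]\cdot\E[\psi^{\otimes n}F]
\ge\big(1-(n+1)b\,2^{1-N}\big)(1-3\zeta)=1-o(1) \enspace.
\end{equation}

We choose the weights while evaluating $\E[\Omega\Theta g]$ from left to right,
using \eqref{eq:J}. On entering gate $t$ we hold one function $h_\chi$ of the
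unread letters for each possible value $\chi$ of $\chi_t$. Initially there is only
$h_{\chi_0}=g$. For each possible value $\chi'$ of $\chi_{t+1}$, set
$h_{\chi,\chi'}=h_\chi$. In a round with weight $\omega$, we update
\[
h_{\chi,\chi'}(\,\cdot\,)\;\leftarrow\;
\E_{y,x}\big[\omega(y,x)\,M_{I(\chi,\chi')}(y,x)\,h_{\chi,\chi'}(y,x,\,\cdot\,)\big]
\enspace.
\]
After gate $t<n$, we pass to the next gate with
\[
h_{\chi'}(\,\cdot\,)=\hat\psi(\chi')\sum_\chi
\E_z\big[e_{\chi'}(z)\,h_{\chi,\chi'}(z,\,\cdot\,)\big] \enspace.
\]
After gate $n$, we have $\E[\Omega\Theta g]=\sum_\chi h_{\chi,\chi_{n+1}}$.

At every stage, each function we hold is a linear combination of rows of the
current block of $g$. Hence, at the start of a round, the functions
$y\mapsto h_{\chi,\chi'}(y,x,w')$, as $x$ and the remaining letters $w'$ vary,
span a space of dimension at most $m$. This follows from the rank bound at the cut
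just after $y$. The sum of these spaces over all pairs has dimension at most
$|G|^2m\le2^Nm$. We take the weight that Lemma~\ref{lem:round} provides for this
sum. The update then never increases $\norm{h_{\chi,\chi'}}_{L^1}$, and it at
least halves this norm for every crossing pair.

On entering gate $t$, let $a_t$ be the sum of all the norms $\norm{h_\chi}_{L^1}$,
and let $a_t'$ be the sum over low $\chi$ only. Since $\chi_0$ is high, we have
$a_0=\norm{g}_{L^1}$ and $a_0'=0$. The updates give
\[
a_{t+1}\le|G|\,a_t \enspace,\qquad
a'_{t+1}\le|G|\,(a'_t+2^{-b}a_t) \enspace.
\]
So $a_t\le|G|^ta_0$ and $a_t'\le t2^{-b}|G|^ta_0$. Since $\chi_{n+1}$ is low,
\[
|\E[\Omega\Theta g]|\le a_n'+2^{-b}a_n\le(n+1)2^{-b}|G|^n\norm{g}_{L^1}
\le2^{-N}\norm{g}_{L^p} \enspace.
\]
Together with \eqref{eq:signal} and H\"older's inequality, this gives
$\norm{JF-g}_{L^p}\ge1-o(1)-2^{-N}\norm{g}_{L^p}$. The lemma follows because
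$\norm{g}_{L^p}\le\norm{JF-g}_{L^p}+2$.
\end{proof}

\subsection{Completing the Proof}

\paragraph{Parameters.}
Given $k$, let $s$ be the largest integer with $d^{(3/4-\gamma/2)N}\le k$, where
$N=\lambda s$. Then $s=\Theta(\log k)$. For small $c$ and large $k$ we have
$m=d^{3N/4}\ge k^{1+c}$ and $T\le k^c\le2^{s/4}$.

Let $L$ be the largest integer for which $T_0<T$. We have $T_0=O((n+1)^2s^2)$ and
$s=O(T^{1/3})$. So $n=\Omega(T^{1/6})$, and $L\ge(\log T)/7$ for large $k$. Also
$n\le T\le2^{s/4}$, as assumed above. Finally, $2(T+1)(4L+1)\le8^N$ and
$d^{\gamma/2}\ge32$, which gives
\begin{equation}\label{eq:count}
2(T+1)k_0\le16^Nd^{(3/4-\gamma)N}\le k \enspace.
\end{equation}

\paragraph{The function.}
Parse a string of length $T$ as $w$, followed by one letter
$\sigma\in\{\pm1\}$, followed by padding. Define
\[
f^\circ=\bar W(w)+\sigma\,JF(w) \enspace,\qquad f=f^\circ/\norm{f^\circ}_p \enspace.
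\]
For $p\neq1$ we take $\bar W=0$. For $p=1$, let $W$ be the function computed by
the program for $F$ in Lemma~\ref{lem:design} after each label is replaced by its
absolute value, and put $\bar W(w)=W(\bar z_1,\dots,\bar z_n)$. Then $W\ge|F|$ and
$\norm{W}_{L^1}\le1+3\zeta$, so $f$ is a probability distribution. In both cases
$\norm{f^\circ}_{L^p}=1+o(1)$.

For $p=1$, the function $\bar W$ is given by \eqref{eq:J} with $\phi=W$, with each
$\ell_i$ replaced by its linear part, and with $\chi_0=\chi_{n+1}=0$. At most
$N/2$ linear parts are non-zero. The count in Lemma~\ref{lem:blocks} therefore
shows that all blocks of $\bar W$ have rank at most $(2L+1)2^Nd^{N/2}\le k_0$.

\paragraph{Distance to low rank.}
Blocks of $f$ at cuts after $w$ have rank at most $2$. By Lemma~\ref{lem:blocks},
every other block is within $2(6\zeta)^L$ of rank at most $2k_0$. Replace each
block of $\mH_f$ by its approximation. By \eqref{eq:count} the resulting matrix
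has rank at most $k$. For large $s$ we have $6\zeta\le2^{-s/2}$ and
$2(T+1)\le2^{s/2}$. Therefore, after decreasing $c$ if necessary,
\[
\delta_{k,p}(f)\le2(T+1)(6\zeta)^L\le2^{-s(L-1)/2}\le k^{-c\log T} \enspace.
\]

\paragraph{Distance to automata.}
Suppose the blocks of $g$ have rank at most $k^{1+c}\le m$. Consider the map that
multiplies a function by $\sigma$ and averages over $\sigma$ and the padding. It
does not increase $L^p$ norms or the ranks of blocks, and it sends $f^\circ$ to
$JF$. Apply Lemma~\ref{lem:far} to the image of $\norm{f^\circ}_p\,g$. This yields
$\norm{f-g}_p\ge(1-o(1))/\norm{f^\circ}_{L^p}\ge0.9$ for large $k$.

\paragraph{A probabilistic automaton for $p=1$.}
By \eqref{eq:shift}, $f^\circ(w,\sigma,\cdot)$ is twice the total absolute weight
of those paths of the program whose weight at $\bar z$ has sign
$\sigma\varsigma(w)$. A layered automaton with non-negative weights computes this
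as follows. It stores its position, a vertex of the program, a running sign, the
vector $y$ of the current round, the partial value of $\xi$ in the current gate,
and one element of $G$. During gate $t\ge1$ this element is
$z_t+\theta'(u_{t-1})$.

At the end of that gate the automaton knows $\bar z_t$. It follows an edge of the
program, with weight equal to the absolute value of the label at $\bar z_t$. It
multiplies the running sign by the sign of that value. At the end of every gate
$t\ge0$ it also multiplies the running sign by the gate's factor in $\varsigma$,
and stores $\theta'(u_t)$, to which it adds $z_{t+1}$ if $t<n$. Finally it checks
that $\sigma$ equals the running sign, and reads the padding. The number of states
is at most
\[
2(T+1)(2L+1)\,d^N\,2^N\,|G|\le32^Nd^N\le d^{(1+\gamma/2)N}\le k^2 \enspace.
\]
Scale the initial weight so that the automaton computes $f$. Remove the states
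whose total weight over all suffixes is zero, and conjugate by the diagonal matrix
of these total weights. The result is a probabilistic automaton for $f$. This
completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
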